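# Solution sets of variational inequalities under a directional condition for regularized gap functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li (2014) obtained global error bounds for variational inequalities whose Jacobian is uniformly positive along the projection residual. In this paper, we determine which solution sets this condition allows, for the quadratic regularization and continuously differentiable coercive mappings. On smooth convex constraint sets they are, up to homeomorphism, exactly the compact contractible smooth manifolds with boundary. There the dimension is given by an eigenvalue count, and the solution is unique unless the mapping vanishes somewhere on the boundary. For semialgebraic data they are exactly the compact contractible polyhedra, each of which is realized by the gradient of a polynomial on a simplex. The second classification extends to weak vector variational inequalities on compact sets.

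**MSC:** 49J40; 49K40; 90C31; 90C33

**Keywords:** error bound; regularized gap function; solution set; contractible manifold; weak vector variational inequality

## 1 Introduction

In what follows, $K\subset R^n$ is a nonempty closed convex set, $C\subset R^m$ is a closed convex pointed cone with nonempty interior, and $F:R^n\to B(R^n,R^m)$ is of class $C^1$. The weak vector variational inequality (WVVI) of Giannessi [1] asks for $x\in K$ with
$$\langle F(x),y-x\rangle\notin-\operatorname{int}C,\quad\forall y\in K.$$
Its scalar case (VI), for a $C^1$ mapping $f:R^n\to R^n$, asks for $x\in K$ with $\langle f(x),y-x\rangle\ge0$ for all $y\in K$.

The classical global error bounds for the regularized gap function [2] and for its vector version [3] assume strong monotonicity, which forces (VI) to have a unique solution. To get past this restriction, Li [4] proved a global error bound for coercive mappings under a condition on the Jacobian $\nabla f$ in one direction only. For the quadratic regularization with parameter $\gamma>0$, which we use throughout, the condition is that for some $\mu>0$
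$$\langle w(x),\nabla f(x)w(x)\rangle\ge\mu\|w(x)\|^2,\quad\forall x\in K,\qquad\text{where } w(x):=P_K\big(x-f(x)/\gamma\big)-x.\tag{1}$$
Related conditions for D-gap functions are used by Li and Ng [5] and by Li, Meng and Yang [6]. However, both examples in [4] have a unique solution. This leaves open when (1) admits more than one solution, and what the solution set can then look like.

Connectedness of solution sets of vector problems has been studied under monotonicity [7, 8]. The closest results to ours concern problems without constraints. Behling and Iusem [9] showed that a local error bound makes the zero set of a smooth system of equations a manifold. Rebjock and Boumal [10] showed that the minimizers of a $C^2$ function with the Polyak–Łojasiewicz inequality form a manifold. When that inequality is global, the manifold is contractible, and it is a point if it is compact [11, 12]. With constraints, an error bound no longer gives a manifold, even on a half-plane (Example 2.1).

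We prove the following for coercive mappings satisfying (1).

- If $K$ is smooth, the possible solution sets are, up to homeomorphism, exactly the compact contractible smooth manifolds with boundary. The solution is unique if $f$ has no zero on $\partial K$, in particular if $K=R^n$.
- If $K$ and $f$ are semialgebraic, the possible solution sets are, up to homeomorphism, exactly the compact contractible polyhedra.

Section 2 gives the restrictions that (1) places on the solution set of (VI). Section 3 constructs problems with prescribed solution sets. Section 4 treats (WVVI).

## 2 The structure of the solution set of (VI)

Let $S$ be the solution set of (VI). The mapping $f$ is coercive on $K$ if $\langle f(x),x-y\rangle/\|x\|\to+\infty$ as $\|x\|\to\infty$ in $K$, for each $y\in K$. This is vacuous for compact $K$. We call $K$ *smooth* if it has nonempty interior and a unique supporting hyperplane at each boundary point. Then $\partial K$ is a $C^1$ hypersurface, possibly empty. Put
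$$q_x(h):=\langle h,\nabla f(x)h\rangle,$$
and let $k(x)$ be the number of nonpositive eigenvalues of the quadratic form $q_x$ on $f(x)^\perp$. The boundary of a manifold may be empty. We write $\Pi_E$ for the orthogonal projection onto a subspace $E$, and $c,\kappa$ for positive constants that may change from line to line.

The regularized gap function is
$$f_\gamma(x):=\max_{y\in K}\Big\{\langle f(x),x-y\rangle-\frac\gamma2\|x-y\|^2\Big\},$$
and the maximum is attained only at $y=x+w(x)$.

**Proposition 2.1** *Let $x\in K$ and $c_0:=\min\{1,2\mu/\gamma\}$.*

(i) $\frac\gamma2\|w(x)\|^2\le f_\gamma(x)\le\frac1{2\gamma}\|f(x)\|^2$, *and $f_\gamma(x)=0$ if and only if $x\in S$.*

(ii) *If $f$ is coercive on $K$, then $S$ is compact.*

(iii) *If the inequality in (1) holds at $x$, then $\langle\nabla f_\gamma(x),w(x)\rangle\le-c_0f_\gamma(x)$.*

*Proof* Parts (i) and (ii) and the formula $\nabla f_\gamma=f+\gamma w-\nabla f^Tw$ are standard [2, 13]. The formula gives
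$$\langle\nabla f_\gamma,w\rangle=-\Big(f_\gamma-\frac\gamma2\|w\|^2\Big)-q_x(w),$$
and (iii) follows from (i), as in [4]. □

The next lemma is a form of the classical finite-length argument of Łojasiewicz.

**Lemma 2.1** *Let $V:K\to[0,\infty)$ be locally Lipschitz with zero set $Z$. Let $v:K\setminus Z\to R^n$ be locally Lipschitz and satisfy, for some $b,c>0$,*
$$x+v(x)\in K,\qquad\|v(x)\|\le b\sqrt{V(x)},\qquad\limsup_{s\downarrow0}\frac{V(x+sv(x))-V(x)}s\le-cV(x).$$
*Then there is a continuous retraction $r:K\to Z$ with $\|r(x)-x\|\le(2b/c)\sqrt{V(x)}$.*

*Proof* By Nagumo's theorem, $\dot x=v(x)$ has a maximal solution $x(t)$ in $K\setminus Z$ from each $x\in K\setminus Z$. Along it $V(x(t))\le e^{-ct}V(x)$, so its length is at most $(2b/c)\sqrt{V(x)}$. Hence it has a limit $r(x)$. This limit lies in $Z$, by the decay of $V$ if the time interval is infinite, and by maximality otherwise.

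Put $r(x)=x$ on $Z$. The length bound gives continuity at points of $Z$. At $x\notin Z$, choose $t$ with $V(x(t))$ small, and use continuous dependence up to time $t$ and the length bound afterwards. □

A *limit secant* of $S$ at $x$ is a limit of vectors $(x_j-x_j')/\|x_j-x_j'\|$, where $x_j\ne x_j'$ lie in $S$ and tend to $x$. A $C^1$ mapping whose derivative at $x$ annihilates no limit secant is bi-Lipschitz on $S$ near $x$.

**Proposition 2.2** *Suppose that (1) holds.*

(i) *$S$ is a retract of $K$. In particular, it is nonempty and contractible.*

(ii) *$d(x,S)\le\kappa\|f(x)\|$ for all $x\in K$.*

(iii) *Every limit secant $h$ at $x\in S$ satisfies $\langle f(x),h\rangle=0$ and $q_x(h)\le0$.*

*Proof* For (i) and (ii), apply Lemma 2.1 with $V=f_\gamma$ and $v=w$, using Proposition 2.1. For (iii), note that $\langle f(x_j),x_j-x_j'\rangle\le0\le\langle f(x_j'),x_j-x_j'\rangle$. Passing to the limit in these inequalities and in their difference gives the two claims. □

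The skew part of $\nabla f$ may be large, so the eigenspaces of $q_x$ do not give suitable coordinates. We use the following splitting instead. Its proof follows the idea of the inertia theorem [14].

**Lemma 2.2** *Let $A$ be a linear operator on a Euclidean space $E$, with symmetric part $A_s$. Let $0<\varepsilon<\gamma$, where $\varepsilon$ is not an eigenvalue of $A_s$. Then $E=N\oplus P$, where $A_s-\varepsilon I$ is negative definite on $N$ and positive definite on $P$, and $(\gamma I-A)N\perp P$.*

*Proof* Put $H=A_s-\varepsilon I$, $G=(\gamma-\varepsilon)I-(A-A_s)$ and $M=G^{-1}H$. These operators are invertible, and $\gamma I-A=G-H$. Along a nonzero solution of $\dot h=Mh$,
$$\frac d{dt}\langle h,Hh\rangle=2\langle Mh,GMh\rangle=2(\gamma-\varepsilon)\|Mh\|^2>0.$$
Thus $M$ has no imaginary eigenvalue, and $H$ is negative definite on the stable subspace $N$ of $M$ and positive definite on the unstable one. So $N$ is a maximal negative subspace of $H$, and $P:=(HN)^\perp$ is a complementary positive subspace. Finally, $MN=N$ gives $GN=HN$, whence $(\gamma I-A)N\subset HN=P^\perp$. □

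**Theorem 2.1** *Let $K$ be smooth and let (1) hold. Then $S$ is a contractible Lipschitz manifold with boundary, and*
$$\dim S=k(x),\quad\forall x\in S.$$
*Each point $x$ of the manifold boundary $\partial S$ satisfies $x\in\partial K$ and $f(x)=0$. Near such a point, $S$ is a $C^1$ submanifold with boundary.*

*Proof* Since $S$ is contractible, it suffices to work near one of its points, which we take to be $0$. Write $A=\nabla f(0)$ and $q=q_0$. If $0\in\operatorname{int}K$, put $\nu=0$ and $t\equiv0$. Otherwise let $\nu$ be the inner unit normal at $0$, and let $t$ be a $C^1$ function with $\nabla t(0)=\nu$ and $K=\{t\ge0\}$ near $0$. Put $E=\nu^\perp$, and let $k'$ be the number of nonpositive eigenvalues of $q$ on $E$.

*Step 1. An auxiliary strongly monotone problem.* Apply Lemma 2.2 to $\Pi_EA|_E$, with $\varepsilon$ smaller than $\gamma$, $\mu$ and all positive eigenvalues of $q$ on $E$. Then $\dim N=k'$. The operator $T:=\Pi_N(\gamma I-A)^T:R^n\to N$ vanishes on $P$. It is injective on $N$, since $\langle Tu,u\rangle=\gamma\|u\|^2-q(u)>0$ for nonzero $u\in N$. Hence $\ker T\cap E=P$, and we can fix $\lambda>0$ so large that
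$$q(y)+\lambda\|Ty\|^2+\lambda\langle\nu,y\rangle^2>0,\quad\forall y\ne0.\tag{2}$$
For $\delta>0$, $p\in N$ and $y\in R^n$, define
$$u=\lambda(Ty-p),\qquad z=u-\delta\|u\|\nu,\qquad G_p(y)=f(y-z)+\gamma z.$$
We first take $\delta$ small and then restrict all variables to small neighborhoods of $0$. As a function of $(y,p)$, $G_p(y)$ then differs from $f(0)+Ay+(\gamma I-A)u$ by a mapping with an arbitrarily small Lipschitz constant. The constants $c,\kappa$ below do not depend on $\delta$.

Let $y\in K$ and $x=y-z$. Then $x\in K$. This is clear if $\nu=0$, and otherwise $t(x)\ge t(y)+\delta\|u\|-o(\|u\|)\ge0$ because $u\perp\nu$. The form $q_x-\mu\|\cdot\|^2$ is at most $-c\|z\|^2$ at $z$, because $u\in N$ and $\varepsilon<\mu$. By (1) it is nonnegative at $w(x)$. Therefore
$$\|u\|\le\|z\|\le\kappa\|w(x)-z\|.\tag{3}$$

By (2), $\Phi_p:=G_p+\lambda t(\cdot)\nu$ is strongly monotone on a small closed ball $U$ about $0$. Its variational inequality on $K\cap U$ has a unique solution $y(p)$, which is Lipschitz in $p$, with $y(0)=0$. For small $p$ this point is interior to $U$, so $-\Phi_p(y(p))$ is normal to $K$ at $y(p)$. If $t(y(p))=0$, this says that $w(x)=z$, and (3) gives $u=z=0$. Thus
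$$t(y(p))=0\ \Longrightarrow\ y(p)\in S\text{ and }Ty(p)=p.\tag{4}$$
Conversely, by uniqueness, each $y\in S$ near $0$ with $t(y)=0$ equals $y(Ty)$.

*Step 2. The cases $0\in\operatorname{int}K$ and $f(0)\ne0$.* In these cases $t$ vanishes at every $y(p)$ and on $S$ near $0$. Hence $T$ is a bi-Lipschitz chart from $S$ onto a neighborhood of $0$ in $N$. Also $E=f(0)^\perp$, so $k'=k(0)$.

*Step 3. Reduction of the remaining case.* From now on $0\in\partial K$ and $f(0)=0$, so that $k'\le k(0)\le k'+1$. Consider the system
$$G_p(y)=\ell\nu,\qquad t(y)=s$$
in the unknowns $(y,\ell)\in R^n\times R$. By (2), the linear system
$$Ay+\lambda(\gamma I-A)(Ty-p)=\ell\nu,\qquad\langle\nu,y\rangle=s\tag{5}$$
has a unique solution $(Y_0,\ell_0)(p,s)$. Write $\ell_0(p,s)=\langle a,p\rangle+\alpha s$ with $a\in N$. By the contraction principle, the nonlinear system has a locally unique solution $(Y,\ell)(p,s)$. It differs from $(Y_0,\ell_0)$ by an $\eta$-Lipschitz mapping, where $\eta$ is as small as we wish.

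We claim that, near $0$, $\Psi(y):=(Ty,t(y))$ is a bi-Lipschitz mapping of $S$ onto
$$\Sigma:=\{(p,s):s\ge0,\ \ell(p,s)\ge0,\ s\,\ell(p,s)=0\}.$$
It is bi-Lipschitz on $S$ by Proposition 2.2(iii), because $\ker\nabla\Psi(0)=P$. For $s\ge0$ and $x=Y-z$ we have $x-f(x)/\gamma=Y-\ell\nu/\gamma$. Hence $\|w(x)-z\|\le|\ell|/\gamma$, and (3) gives
$$\|u\|+\|f(Y)\|\le\kappa|\ell(p,s)|,\qquad s\ge0.\tag{6}$$
So if $s>0$ and $\ell(p,s)=0$, then $Y\in S$ and $\Psi(Y)=(p,s)$. Conversely, $y\in S\cap\operatorname{int}K$ satisfies $f(y)=0$, and hence $\ell(\Psi(y))=0$.

It remains to treat $s=0$. The number $\alpha+\lambda$ is the value of the form (2) at $Y_0(0,1)$, so $\ell(p,s)+\lambda s$ increases in $s$ at a rate bounded away from zero. The point $y(p)$ is interior to $K$ exactly when this function has a small positive zero, that is, when $\ell(p,0)<0$. Together with (4) and its converse, this proves the claim.

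We record three consequences. First, (6) and Proposition 2.2(ii) give
$$d((p,s),\Sigma)\le\kappa|\ell(p,s)|,\qquad s\ge0.\tag{7}$$
We may assume that $\kappa\eta<1$.

Second, letting $\eta\to0$ in (6) shows that $\ell_0(p,s)=0$ implies $TY_0=p$, and then $AY_0=0$ by (5). Conversely, if $Ah=0$, then $(h,0)$ solves (5) for $(p,s)=\nabla\Psi(0)h$. Thus
$$\nabla\Psi(0)\text{ maps }\ker A\text{ isomorphically onto }\ker\ell_0.\tag{8}$$

Third, let $\mathcal H=\{h:\langle\nu,h\rangle\ge0\}$. As $\tau\downarrow0$, $w(\tau h)/\tau$ tends to $w_0(h):=P_{\mathcal H}(h-Ah/\gamma)-h$. Moreover, $\tau h\in K$ for small $\tau$ if $h\in\operatorname{int}\mathcal H$. Hence the linear problem with data $(A,\mathcal H)$ also satisfies (1).

*Step 4. The three possibilities for $\ell_0$.*

(a) Suppose that $\ell_0=0$, so that $\ell$ is $\eta$-Lipschitz. If $\kappa|\ell(p,s)|<s$, then by (7) a nearest point of $\Sigma$ has positive last coordinate, and $\ell$ vanishes there. Hence $|\ell(p,s)|\le\eta\kappa|\ell(p,s)|$, and $\ell(p,s)=0$. The zero set of $\ell$ is therefore open and closed in a small half-ball $\{s>0\}$, and it contains the points $(0,s)$. So $\ell=0$ for $s\ge0$. Locally, $\Sigma$ is then a half-space and $f=0$ on $S$.

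By (8), $\dim\ker A=k'+1$, which gives $k(0)=k'+1$. The set $\{y:\Pi_{\operatorname{range}A}f(y)=0\}$ is locally a $C^1$ manifold containing $S$, and by (8) $\Psi$ is a $C^1$ chart on it. Thus $S$ is a $C^1$ submanifold of dimension $k(0)$ with $0$ on its boundary.

(b) Suppose that $a\ne0$. Then $s$, $\ell$ and the component of $p$ orthogonal to $a$ are bi-Lipschitz coordinates on $N\times R$. In these coordinates $\Sigma$ is the product of $R^{k'-1}$ and a broken line, which is a Lipschitz $k'$-manifold without boundary.

By (8), $\ker A$ has dimension $k'$ and is not contained in $E$. Adding a vector of $\ker A$ to any given $h$, we can arrange that $h$ and $h-Ah/\gamma$ both lie in $\mathcal H$. Then $w_0(h)=-Ah/\gamma$. So $q$ is positive definite on the range of $A$, which has dimension $n-k'$. Hence $k(0)=k'$.

(c) Suppose that $a=0$ and $\alpha\ne0$. By (8), $L:=\ker A$ lies in $E$ and has dimension $k'$. A solution $h$ of the linear problem satisfies $Ah=\ell\nu$ with $\ell\langle\nu,h\rangle=0$, and (5) gives $\ell=\alpha\langle\nu,h\rangle$. Hence the solution set of the linear problem is $L$.

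We first show that $k(0)=k'$. The residual $w_0$ and the gap function $V_0$ of the linear problem are invariant under translation by $L$. They are positively homogeneous of degrees one and two. Let $\bar w=\Pi_{L^\perp}w_0$ on $L^\perp$, and suppose that $\bar w(h)=\sigma h$ with $\sigma\ge0$. Since $h+w_0(h)\in\mathcal H$, we have $h\in\mathcal H$. Proposition 2.1(iii) gives $2\sigma V_0(h)\le-c_0V_0(h)$, so $h\in L$ and $h=0$. Thus $\bar w$ is homotopic to $-I$ without zeros on the unit sphere. By degree theory and homogeneity, $\bar w$ is onto.

Every maximal subspace on which $q\le0$ has dimension $k(0)$. If $k(0)>k'$, there is therefore a nonzero $v\in L^\perp\cap\mathcal H$ with $q\le0$ on $L+Rv$. Choose $h$ with $\bar w(h)=-v$. Then $h\in\mathcal H+v+L\subset\mathcal H$, while $w_0(h)$ is a nonzero vector of $L+Rv$. This contradicts (1). Hence $k(0)=k'$.

If $\alpha>0$, then $\Sigma$ is the graph of a Lipschitz function of $p$, and we are done. If $\alpha<0$, each $(p',s')\in\Sigma$ satisfies $\ell(p',0)\ge0$. Since $\ell(\cdot,0)$ is $\eta$-Lipschitz and $\kappa\eta<1$, (7) rules out $\ell(p,0)<0$. So $\Sigma$ locally contains $N\times\{0\}$, and $S$ contains a Lipschitz $k'$-manifold through $0$. By Proposition 2.2(iii), projection along a positive subspace of $q$ of dimension $n-k'$ embeds $S$ locally in $R^{k'}$. By invariance of domain, this manifold is all of $S$ near $0$.

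Boundary points occur only in case (a). This proves the theorem. □

Not every compact contractible topological manifold is smoothable, so the next statement is an additional restriction. We use Whitehead's method of transverse fields [15].

**Theorem 2.2** *Let $K$ be smooth, let $f$ be coercive on $K$, and let (1) hold. Then $S$ is homeomorphic to a compact contractible $C^\infty$ manifold with boundary.*

*Proof* Let $k=\dim S$, and consider the forms $q_x(h)+\beta\langle f(x),h\rangle^2$ for $x\in S$. By Theorem 2.1, each has at least $k$ nonpositive eigenvalues for all $\beta$, and $n-k$ positive eigenvalues for large $\beta$. Since $S$ is compact, one $\beta$ serves for all $x$. The positive spectral subspace $P(x)$ is then continuous in $x$. By Proposition 2.2(iii), it contains no limit secant at $x$.

Attach a thin open $C^1$ collar to $\partial S$, obtaining a manifold $S'\subset R^n$ without boundary. Replace $P$ by a close smooth field of subspaces defined near $S$. By compactness, all short secants of $S'$ near $x$ make an angle with $P(x)$ that is bounded below. Hence, for small $\varepsilon$, the mapping
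$$(x,v)\mapsto x+v,\qquad x\in S',\ v\in P(x),\ \|v\|<\varepsilon,$$
is bi-Lipschitz. Its image is open by invariance of domain. On this image put $\pi(x+v)=x$ and $\sigma(x+v)=v$. The mapping $\sigma$ is Lipschitz, and its derivative along $P(\pi y)$ is the identity at almost every $y$.

Let $\sigma_\delta$ be a mollification of $\sigma$, and consider the smooth section $y\mapsto\Pi_{P(y)}\sigma_\delta(y)$ of $P$. Take a sufficiently thin tube over a compact neighborhood of $S$ in $S'$, and then take $\delta$ small. On each fibre of the tube, the section is $O(\delta)$ at the centre and has derivative close to the identity. It therefore has exactly one zero on each fibre, and this zero is nondegenerate.

The zeros form a smooth $k$-manifold $M$, and $\pi$ maps $M\cap\pi^{-1}(S)$ homeomorphically onto $S$. Near $\partial S$, the mapping $\pi|_M$ is a local $C^1$ diffeomorphism. So $M\cap\pi^{-1}(S)$ is a $C^1$ manifold with boundary, and hence admits a $C^\infty$ structure. □

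Two examples show that (1) cannot be replaced by the error bound it implies, and that the smoothness of $K$ is needed.

**Example 2.1** Let $K=R\times[0,\infty)$, $\gamma=1$ and $f(x)=(0,x_1^2-x_2)$. Then $S=\{x_2=0\}\cup\{x_2=x_1^2\}$ is not a manifold. Nevertheless,
$$d(x,S)\le|\min\{x_2,x_1^2-x_2\}|=\|w(x)\|\le\sqrt{2f_\gamma(x)},\quad\forall x\in K.$$

**Example 2.2** Let $K=[0,1]^3$, $\gamma=1$ and $f_i(x)=\sum_{j\ne i}x_j$. Then $w_i=-\min\{x_i,f_i(x)\}\le0$, and the second largest of the $|w_i|$ is at least half of the largest. So (1) holds with $\mu=1/3$. Here $S$ consists of three segments with a common end point.

**Corollary 2.1** *Let $K$ be smooth, let $f$ be coercive on $K$, and let (1) hold. If $f$ has no zero on $\partial K$, in particular if $K=R^n$, then (VI) has exactly one solution.*

*Proof* By Theorem 2.1, $S$ is a compact contractible manifold without boundary. Its top homology group with coefficients in $\mathbb Z_2$ is nonzero, so its dimension is zero. □

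## 3 Prescribed solution sets of (VI)

In this section, we show that the restrictions found above are the only ones for smooth constraint sets and for semialgebraic data. The parameter $\gamma>0$ is arbitrary and $K$ is compact. A *stationary point* of a smooth function $g$ on a convex set is a solution of the variational inequality for $\nabla g$ on that set. Put
$$w_\tau(x):=P_K(x-\tau\nabla g(x))-x,\qquad\tau>0.$$
The first lemma reduces (1) to a local inequality and the absence of further stationary points.

**Lemma 3.1** *Let $g$ be smooth and nonnegative on $K$. Suppose that its zero set $X$ in $K$ is its set of stationary points. Suppose also that, for some $\Lambda,c>0$,*
$$\langle w_\tau,\nabla^2g\,w_\tau\rangle+\Lambda\langle\nabla g,w_\tau\rangle^2\ge c\|w_\tau\|^2,\qquad1\le\tau\le2,\tag{9}$$
*on a neighborhood of $X$ in $K$. Then there is a polynomial $\chi$ such that $f=\nabla(\chi\circ g)$ satisfies (1) and $S=X$.*

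*Proof* Choose $0<\varepsilon\le1/(4\Lambda)$ such that (9) holds where $g\le\varepsilon$. For a large integer $j$, let
$$\tau(s)=1+2\Lambda s+(2s/\varepsilon)^j,\qquad\chi'=\gamma\tau.$$
Then $f=\gamma\tau(g)\nabla g$, so $S=X$ and $w=w_{\tau(g)}$. With $\tau$ and $\tau'$ evaluated at $g(x)$,
$$\langle w,\nabla f\,w\rangle=\gamma\tau\Big[\langle w,\nabla^2g\,w\rangle+\frac{\tau'}\tau\langle\nabla g,w\rangle^2\Big].$$
If $\tau\le2$, then $g\le\varepsilon$ and $\tau'/\tau\ge\Lambda$, so (9) applies.

If $\tau>2$, then $(2g/\varepsilon)^j>1/2$. Hence $g\ge\varepsilon/4$ and $\tau'/\tau\ge cj$, with $c$ independent of $j$. Since $w_\tau$ minimizes $\langle\nabla g,h\rangle+\|h\|^2/(2\tau)$ over $h\in K-x$, we have
$$-\langle\nabla g,w_\tau\rangle\ge-\langle\nabla g,w_1\rangle-\tfrac12\|w_1\|^2\ge\tfrac12\|w_1\|^2.$$
The last quantity is bounded away from zero on $K\cap\{g\ge\varepsilon/4\}$, and $\|w\|\le\operatorname{diam}K$. So the bracket is at least $\|w\|^2$ for large $j$. □

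The second lemma removes unwanted stationary points. We write $h^\circ$ for the Clarke directional derivative [16]. We use the h-cobordism theorem [17, Theorem 9.1]: a compact smooth cobordism $(W;V,V')$ of dimension at least six is a product if $W,V,V'$ are simply connected and $H_*(W,V)=0$.

**Lemma 3.2** *Let $\pi$ be the orthogonal projection of $R^{d+1}$ onto a hyperplane $R^d$, where $d\ge6$. Let $g$ be smooth and nonnegative on $K\subset R^{d+1}$, with zero set $X$ in $K$. Suppose that $X_0:=\pi X$ lies in an open ball $D$ centred at $0$ with $\bar D\subset\operatorname{int}\pi K$, and that the following hold.*

(i) *For each $z\in\pi K$, $g$ has exactly one stationary point $s(z)$ on the segment $K\cap\pi^{-1}(z)$, and $s$ is Lipschitz on $D$.*

(ii) *For $h=g\circ s$ and each $z\notin X_0$ near $X_0$, there is $v$ with $h^\circ(z;v)<0$.*

(iii) *$X_0$ is homeomorphic to a contractible polyhedron and is covered by finitely many smooth images of manifolds of dimension at most $d-3$.*

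*Then there is a smooth $\psi\ge0$ on $R^d$, vanishing near $X_0$, such that $g+\psi\circ\pi$ has no stationary point in $K\setminus X$.*

*Proof* Since $s(z)$ minimizes $g$ on its segment, $X_0$ is the zero set of $h$. Choose a small neighborhood $U$ of $X_0$ with $\bar U\subset D$, and let $0<6\varepsilon<\min_{\partial U}h$. By (ii) and a partition of unity, there is a smooth vector field $v$ on $U$, vanishing on $X_0$, with $h^\circ(z;v(z))<0$ elsewhere. A fine mollification $H$ of $h$ satisfies $|H-h|<\varepsilon$ on $U$ and $\langle\nabla H,v\rangle<0$ where $\varepsilon\le h\le6\varepsilon$. Thus
$$W:=\{z\in U:H(z)\le4\varepsilon\}$$
is a compact smooth manifold with boundary, and $v$ points strictly inward along $\partial W$.

The flow of $v$ carries $W$ into any given neighborhood of $X_0$. Since $X_0$ is a contractible neighborhood retract, $W$ is contractible. Each backward orbit in $W\setminus X_0$ crosses $\partial W$ once, so $W\setminus X_0\cong\partial W\times[0,\infty)$. By (iii) and general position, $W\setminus X_0$ is simply connected, and so is $\partial W$.

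By van Kampen's theorem, $\bar D\setminus\operatorname{int}W$ is simply connected. By excision, its homology relative to $\partial W$ is $H_*(\bar D,W)=0$. It is therefore a product. Consequently $H|_W$ extends to a smooth function $H$ on $R^d$ which exceeds $4\varepsilon$ and has no critical point outside $W$, and which is an increasing function of $\|z\|$ outside $D$.

Let $\eta$ be smooth, with $\eta=0$ on $(-\infty,2\varepsilon]$ and $\eta'>0$ on $(2\varepsilon,\infty)$. Put $\psi=\beta\,\eta\circ H$ with $\beta>0$. A stationary point of $g+\psi\circ\pi$ must have the form $s(z)$.

If $z\in W\setminus X_0$, then $h+\psi$ decreases at a positive rate in the direction $v(z)$. As $s$ is Lipschitz, $s(z)$ is not stationary. On the compact set $\pi K\setminus\operatorname{int}W$ we have
$$\min_{z'\in\pi K}\langle\nabla(\eta\circ H)(z),z'-z\rangle\le-c<0.$$
Indeed, points of $\bar D$ are interior to $\pi K$, and outside $D$ one can take $z'=0$. So these points give no stationary point once $\beta c>\operatorname{diam}K\cdot\max_K\|\nabla g\|$. □

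**Theorem 3.1** *For every compact contractible smooth manifold with boundary, there are a Euclidean ball $K$ and a $C^\infty$ gradient mapping $f$ satisfying (1) such that $S$ is diffeomorphic to that manifold.*

*Proof* Call the manifold $X_0$. If it is a point, take $f(x)=x$. Otherwise attach an open collar to get a manifold $M$ without boundary. Embed $M$ in the ball of radius $1/4$ in $R^d$, with $d$ large. Choose a smooth $\beta:M\to[-\frac12,\frac12]$ with regular value $0$ and $X_0=\{\beta\le0\}$. Let $\rho$ be the nearest-point projection onto $M$, defined near $X_0$.

Let $K$ be the unit ball of $R^d\times R$, and put $\phi(z)=-\sqrt{1-\|z\|^2}$. Choose smooth functions $a\ge0$ and $b\le0$ on $R^d$ such that
$$a(z)=\tfrac12\|z-\rho z\|^2,\qquad b(z)=\phi(z)-\beta(\rho z)$$
on a neighborhood of $X_0$, and $a>0$ outside it. Define
$$g(z,t)=a(z)+\tfrac12(t-b(z))^2.$$
The zero set $X$ of $g$ in $K$ is the graph of $b$ over $X_0$.

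Condition (i) of Lemma 3.2 holds with $s(z)=(z,\max\{b(z),\phi(z)\})$ and $D$ of radius $1/2$. Condition (iii) is clear. Near $X_0$ the function $h$ is $C^1$, with
$$\nabla h(z)=(z-\rho z)+\max\{\beta(\rho z),0\}\,\nabla(\beta\circ\rho)(z).$$
The two terms are orthogonal, so $\nabla h\ne0$ off $X_0$. This gives (ii).

It remains to check (9). Near a point of $X$, normal coordinates give $g=\frac12\|Q\|^2$ with $Q$ a smooth submersion. The manifold $\{Q=0\}$ is transverse to $\partial K$ because $0$ is a regular value of $\beta$. The vector $\tau\nabla Q^TQ+w_\tau$ is zero or is parallel to the normal of $\partial K$ at $x+w_\tau$. Transversality therefore gives $\|Q\|\le\kappa\|w_\tau\|$. Since
$$-\langle Q,\nabla Q\,w_\tau\rangle=-\langle\nabla g,w_\tau\rangle\ge\|w_\tau\|^2/\tau,$$
we get $\|\nabla Q\,w_\tau\|\ge c\|w_\tau\|$. Now $\nabla^2g=\nabla Q^T\nabla Q+O(\|Q\|)$ yields (9). Lemma 3.1 applied to $g+\psi\circ\pi$ finishes the proof. □

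**Theorem 3.2** *For every compact contractible polyhedron, there are a simplex $K$ and a polynomial whose gradient $f$ satisfies (1) such that $S$ is homeomorphic to that polyhedron.*

*Proof* After a barycentric subdivision, the simplices of the polyhedron are the cliques of a graph on $\{1,\dots,l\}$. In the spirit of Motzkin and Straus [18], put $B_{ij}=1$ if $i\ne j$ are not adjacent, and $B_{ij}=0$ otherwise. For $x=(u,u')\in R^l\times R^6$, define
$$g(x)=\frac12\langle u,Bu\rangle+\frac14(\|u\|^2-1)^2+l\sum_{j=1}^6u_j',\qquad K=\Big\{x\ge0:\sum_ix_i\le\varrho\Big\},$$
where $\varrho$ is large. The zero set $X$ of $g$ in $K$ consists of the points $(u,0)$ such that $u\ge0$, $\|u\|=1$, and the support of $u$ is a clique. It is homeomorphic to the polyhedron by radial projection.

*Step 1. The hypotheses of Lemma 3.2.* Let $\pi$ be the projection along $\mathbf 1=(1,\dots,1)$. On the orthant, $\langle\nabla g,\mathbf 1\rangle\ge6l-\sqrt l>0$. So (i) holds with $s(z)=z-(\min_iz_i)\mathbf 1$. A suitable ball $D$ exists for large $\varrho$. Condition (iii) holds because $\pi$ is injective on $X$ and $d=l+5$.

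The vector field $\zeta_i=-x_i\partial_ig$ is tangent to every face of the orthant. We have $\langle\nabla g,\zeta\rangle<0$ except at critical points of $g$ on the open faces. A polynomial has finitely many critical values on each face, so $\langle\nabla g,\zeta\rangle<0$ wherever $g$ is small and positive. For almost every $z$, the point $s(z)$ lies in an open facet, and then
$$\langle\nabla h(z),\pi\zeta(s(z))\rangle=\langle\nabla g,\zeta\rangle(s(z)).$$
By continuity of $\zeta\circ s$ and of the right side, (ii) holds with $v=\pi\zeta(s(z))$.

*Step 2. The inequality (9).* Put $p=Bu$ and $\theta=\|u\|^2-1$. Near $X$ the constraint involving $\varrho$ is inactive in the projection, so
$$w_\tau=-(a+\tau\theta u,\ u'),\qquad a_i:=\min\{(1-\tau\theta)u_i,\ \tau p_i\}\ge0.$$
Let $\Delta=\|a\|+|\theta|+\|u'\|$. As $x$ approaches $X$, both $\theta$ and $\langle u,p\rangle$ tend to zero. The Hessian of $g$ in $u$ is $B+\theta I+2uu^T$. Hence
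$$\begin{aligned}\langle w_\tau,\nabla^2g\,w_\tau\rangle&=\langle a,Ba\rangle+2\langle u,a+\tau\theta u\rangle^2+2\tau\theta\langle a,p\rangle+o(\Delta^2),\\-\langle\nabla g,w_\tau\rangle&=\langle a,p\rangle+l\sum_ju_j'+o(\Delta).\end{aligned}$$

Each $a_i$ is comparable to $\min\{u_i,p_i\}$. If $a_i>0$, choose $j$ with $B_{ij}=1$ and $u_j\ge p_i/l$. Then $p_j\ge u_i$, so $a_j\ge ca_i$. Thus $\langle a,Ba\rangle\ge c\|a\|^2$, and the first two terms of the first line are together at least $c(\|a\|^2+\theta^2)$. The third term is at least $-\frac c2\theta^2-\frac8c\langle a,p\rangle^2$. For large $\Lambda$, the left side of (9) is therefore at least $c\Delta^2$ near $X$.

Since $\|w_\tau\|\le\kappa\Delta$, this proves (9). The left side of (9) is also $O(\|w_\tau\|^2)$, so $\Delta\le\kappa\|w_\tau\|$. As $u_ip_i\le\kappa a_i$, we conclude that
$$g\le\kappa\|w_\tau\|\quad\text{near }X.\tag{10}$$

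*Step 3. Passage to a polynomial.* Let $\psi$ be given by Lemma 3.2. The function $(\psi\circ\pi)/g^3$, taken to be zero near $X$, is smooth on $K$. Approximate it in $C^2(K)$ by a polynomial $\omega$, and put $\tilde g=g+g^3\omega$. Near $X$, uniformly over such approximations,
$$\nabla\tilde g-\nabla g=O(g^2),\qquad\nabla^2\tilde g-\nabla^2g=O(g).$$
By (10), the residuals $w_\tau$ change by $o(\|w_\tau\|)$. So on a fixed neighborhood of $X$, the function $\tilde g$ satisfies (9), and off $X$ it is positive and has no stationary point. Outside this neighborhood, the last two properties are inherited from $g+\psi\circ\pi$ if the approximation is close. Lemma 3.1 applied to $\tilde g$ finishes the proof. □

**Corollary 3.1** *Consider all problems (VI), in all dimensions, for which $f$ is coercive on $K$ and (1) holds. Up to homeomorphism:*

(i) *the solution sets with $K$ smooth are exactly the compact contractible smooth manifolds with boundary;*

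(ii) *the solution sets with $K$ and $f$ semialgebraic are exactly the compact contractible polyhedra.*

*Proof* Part (i) combines Theorems 2.2 and 3.1. In (ii), $S$ is compact and semialgebraic, hence triangulable [19, Theorem 9.2.1]. It is contractible by Proposition 2.2. Theorem 3.2 gives the converse. □

**Remark 3.1** A monotone (VI) has a convex solution set. By contrast,, (1) allows Mazur's contractible 4-manifold [20] as a solution set on a ball, and the dunce hat as a solution set on a simplex. Neither is homeomorphic to a convex set. So no change of variables reduces these problems to monotone ones.

## 4 The solution set of (WVVI)

In this section, we carry the semialgebraic classification over to (WVVI), whose solution set we denote by $S_W$. Fix $e\in\operatorname{int}C$. Let $B_e^*:=\{\xi\in C^*:\langle\xi,e\rangle=1\}$ be the corresponding compact convex base of the dual cone $C^*$. For $\xi\in B_e^*$, let $w_\xi$ and $f_\gamma(\cdot,\xi)$ be the residual and the gap function of $F_\xi(x):=F(x)^T\xi$. Put
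$$\phi_\gamma(x):=\min_{\xi\in B_e^*}f_\gamma(x,\xi),$$
and let $\Xi(x)$ be the set of minimizers. The function $\phi_\gamma$ is locally Lipschitz.

**Lemma 4.1** *For $x\in K$, we have $\phi_\gamma(x)=0$ if and only if $x\in S_W$. The point $y_x:=x+w_\xi(x)$ is the same for all $\xi\in\Xi(x)$.*

*Proof* The first statement is the usual scalarization [7]. It follows by separating $F(x)(K-x)$ from $-\operatorname{int}C$.

For the second, put $L(\xi,y)=\langle F_\xi(x),x-y\rangle-\frac\gamma2\|x-y\|^2$. Let $\xi$ be the midpoint of $\xi_1,\xi_2\in\Xi(x)$, and let $y=x+w_\xi(x)$. Then
$$\phi_\gamma(x)\le L(\xi,y)=\tfrac12L(\xi_1,y)+\tfrac12L(\xi_2,y)\le\phi_\gamma(x).$$
Hence $y$ is the unique maximizer of both $L(\xi_1,\cdot)$ and $L(\xi_2,\cdot)$ on $K$. □

**Theorem 4.1** *Suppose that, for some $\mu>0$,*
$$\langle w_\xi(x),\nabla F_\xi(x)w_\xi(x)\rangle\ge\mu\|w_\xi(x)\|^2,\quad\forall x\in K\setminus S_W,\ \xi\in\Xi(x).\tag{11}$$
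*Then there is a continuous retraction $r:K\to S_W$ with*
$$\|r(x)-x\|\le\frac8{c_0\sqrt\gamma}\sqrt{\phi_\gamma(x)},\qquad c_0=\min\{1,2\mu/\gamma\}.$$
*In particular, $S_W$ is nonempty and contractible.*

*Proof* Fix $x\in K\setminus S_W$. The mapping $\Xi$ is upper semicontinuous, and $\nabla_xf_\gamma$ is jointly continuous. By Proposition 2.1 and Lemma 4.1, for all $x'\in K$ near $x$ and all $\xi\in\Xi(x')$,
$$\langle\nabla_xf_\gamma(x',\xi),y_x-x'\rangle\le-\frac{c_0}2\phi_\gamma(x'),\qquad\|y_x-x'\|\le2\sqrt{\phi_\gamma(x')/\gamma}.$$
Combine the fields $x'\mapsto y_x-x'$ by a locally Lipschitz partition of unity on $K\setminus S_W$. The resulting field $v$ satisfies both inequalities, and $x'+v(x')\in K$. For $\xi\in\Xi(x')$, we have $\phi_\gamma\le f_\gamma(\cdot,\xi)$ with equality at $x'$. So Lemma 2.1 applies with $V=\phi_\gamma$, $b=2/\sqrt\gamma$ and $c=c_0/2$. □

**Corollary 4.1** *Fix a semialgebraic ordering cone $C$. Consider all problems (WVVI) for which $K$ is compact, $K$ and $F$ are semialgebraic, and (11) holds. Up to homeomorphism, their solution sets are exactly the compact contractible polyhedra.*

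*Proof* The set $S_W$ is compact and semialgebraic, and it is contractible by Theorem 4.1. Conversely, take $f$ and $K$ from Theorem 3.2, and define $F(x)h=\langle f(x),h\rangle e$. Then $F_\xi=f$ for every $\xi\in B_e^*$, so (11) holds and $S_W=S$. □

**Remark 4.1** The hypothesis of [4, Theorem 3.1] requires the inequality in (11) for every $\xi\in B_e^*$. The problems just constructed satisfy it, so Corollary 4.1 holds under that hypothesis too. Our results are for the quadratic regularization only. When $K$ is not smooth and the data are not semialgebraic, the solution set is still a retract of $K$, but we do not know which retracts occur.

## References

1. Giannessi, F: Theorems of the alternative, quadratic programs and complementarity problems. In: Variational Inequalities and Complementarity Problems, pp. 151-186. Wiley, New York (1980)
2. Fukushima, M: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99-110 (1992)
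3. Charitha, C, Dutta, J: Regularized gap functions and error bounds for vector variational inequalities. Pac. J. Optim. **6**, 497-510 (2010)
4. Li, M: Error bounds of regularized gap functions for weak vector variational inequality problems. J. Inequal. Appl. **2014**, 331 (2014)
5. Li, G, Ng, KF: Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems. SIAM J. Optim. **20**, 667-690 (2009)
6. Li, MH, Meng, KW, Yang, XQ: Kurdyka-Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems. arXiv:2212.02759
7. Lee, GM, Kim, DS, Lee, BS, Yen, ND: Vector variational inequality as a tool for studying vector optimization problems. Nonlinear Anal. **34**, 745-765 (1998)
8. Hieu, VT: Numbers of the connected components of the solution sets of monotone affine vector variational inequalities. arXiv:1803.00198
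9. Behling, R, Iusem, A: The effect of calmness on the solution set of systems of nonlinear equations. Math. Program. **137**, 155-165 (2013)
10. Rebjock, Q, Boumal, N: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096
11. Ben Nejma, A: Polyak-Łojasiewicz inequality is essentially no more general than strong convexity for $C^2$ functions. Preprint (2025)
12. Boumal, N, Criscitiello, C, Rebjock, Q: Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares. Preprint (2026)
13. Facchinei, F, Pang, JS: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
14. Ostrowski, A, Schneider, H: Some theorems on the inertia of general matrices. J. Math. Anal. Appl. **4**, 72-84 (1962)
15. Whitehead, JHC: Manifolds with transverse fields in Euclidean space. Ann. Math. **73**, 154-212 (1961)
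16. Clarke, FH: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
17. Milnor, J: Lectures on the h-Cobordism Theorem. Princeton University Press, Princeton (1965)
18. Motzkin, TS, Straus, EG: Maxima for graphs and a new proof of a theorem of Turán. Can. J. Math. **17**, 533-540 (1965)
19. Bochnak, J, Coste, M, Roy, MF: Real Algebraic Geometry. Springer, Berlin (1998)
20. Mazur, B: A note on some contractible 4-manifolds. Ann. Math. **73**, 221-228 (1961)
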